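# Certifying Local Stability Through Noisy Sensors: Minimax Rates for Deterministic Near-Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman controller can be certified locally once the plant Jacobian is known to within the controller's stability margin $\gamma$. Worst-case tests need the sensor noise to vanish with $\gamma$. We determine how much data certification needs when the noise level stays fixed. The plant is deterministic, and the sensor noise is Gaussian with known covariance. The plant is a smooth perturbation, with small global Lipschitz constant, of a known controllable linear model. That model has at least one stable mode and is hyperbolic apart from integrators on which the nonlinearity does not depend. Under a curvature bound, isolated transitions require $\exp(\Omega(\gamma^{-2}))$ steps. One unbroken closed-loop log with Gaussian dither requires $\gamma^{-(4+d)}$ steps, where $d$ is the number of arguments of the nonlinearity. The best designed experiment requires $\gamma^{-(4+n_+)}$ steps, where $n_+$ is the number of open-loop unstable modes, provided $d\le 2n_++4$. Both polynomial rates are tight up to logarithms, and we extend them to every integer order of smoothness above two. The estimator reconstructs stable modes from past inputs and unstable modes from future inputs. Adding nondegenerate Gaussian process noise makes the problem exponentially hard for every experiment.

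**Keywords:** stability certificates, Koopman control, errors in variables, minimax rates

## 1 Introduction

A learned controller stabilizes a robot locally when the physical closed-loop Jacobian is Schur. Abuduweili and Liu (2026) use this fact to repair Koopman control. Their Tangent-Invariant Koopman (TIK) model inherits its local gain from a fitted linearization, and their offline test compares the fit error with the stability margin $\gamma$. The guarantee therefore rests on the fit, and the fit is fragile. On the double cart-pole, the test is already inconclusive at noise level $10^{-6}$.

More data cannot rescue that test. With curvature bound $L$ and noise bound $\epsilon$, its error bound is at least $\sqrt{2L\epsilon}$ for every dataset. In their notation, this follows from $\sum_iw_ig_{i,D}p_i^\top=I$ and $\varrho_i\ge\sqrt{2L\epsilon}\,\|p_i\|$. Their stochastic extension averages noise in the successor state but still treats noise in the current state as a worst case. They leave hardware noise open.

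Can local stability be certified through a sensor of fixed accuracy? Changing the plant on a ball of radius about $\gamma/L$ can reverse the verdict, and the sensor cannot tell whether the robot is inside so small a ball. We show that the answer depends on how the data are collected and kept (Table 1).

**Table 1: Steps needed to certify margin $\gamma$ at a fixed noise level.** The entries assume Assumption 1 with a curvature bound ($k=2$). The symbol $\tilde\Theta$ hides powers of $\log(1/\gamma)$.

| Data | Steps |
|---|---|
| Isolated transitions | $\exp(\Omega(\gamma^{-2}))$ |
| One closed-loop log | $\tilde\Theta(\gamma^{-(4+d)})$ |
| Best designed experiment, if $d\le2n_++4$ | $\tilde\Theta(\gamma^{-(4+n_+)})$ |
| Any experiment, with Gaussian process noise added | $\exp(\Omega(\gamma^{-2}))$ |

A log helps because its inputs are recorded exactly. Past inputs determine the stable modes. Future inputs determine the unstable modes, since only one value of those modes is compatible with the robot not falling. Alternating this reconstruction with local regression learns the dynamics at the rate known for noise-free regressors, up to logarithms.

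An experimenter cannot use future inputs to steer. Whatever the controller does, each unstable mode stays uncertain at the scale of the sensor noise. The robot therefore spends only a fraction $O(\gamma^{n_+})$ of its time in the ball that decides stability. Each unstable mode costs one power of $\gamma$.

## 2 Related Work

**Stability certificates from data.** Guo et al. (2022) and Abuduweili and Liu (2026) combine Taylor remainders with data-based error bounds. Recent certificates also allow noisy derivative labels (Hu et al., 2026; Koochakzadeh and Makin, 2026). The closest statistical result is that of Xin et al. (2023), who learn a linearization by resetting the plant to chosen states. Exact resets reduce the problem to derivative estimation from noisy queries, whose exponent does not depend on dimension (Polyak and Tsybakov, 1990). We show that this changes when the state can only be sensed.

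**Learning dynamics from noisy states.** Stone (1982) gives the optimal regression rates for exact regressors, and Ziemann et al. (2022) treat a single trajectory with exactly observed states. Gaussian noise in the regressors makes nonparametric rates logarithmic (Fan and Truong, 1993). Our exponential bounds use the same high-frequency principle. Sensor noise also biases dynamic mode decomposition (Dawson et al., 2016). Schötz (2024) obtains polynomial rates for autonomous differential equations from prescribed initial states or densely sampled trajectories. For chaotic maps, Gaussian noise can make orbit recovery impossible (Lalley and Nobel, 2006). We know of no earlier minimax rate for a nonparametric unstable plant observed in closed loop at a fixed sampling period and noise level.

**Tools.** We borrow denoising by shadowing (Hammel, 1990), two-sided integration from stable inversion (Devasia et al., 1996), and grouped regression (Wald, 1940). We also use Gaussian moment correction (Stefanski, 1989) and Gaussian data fission (Leiner et al., 2025). The lower bounds use Le Cam's two-point method (Tsybakov, 2009).

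## 3 Background and Problem Setup

The plant and sensor are

$$x_{t+1}=f(x_t,u_t),\qquad y_t=x_t+v_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$

The variables $x_0\sim N(0,\Sigma_0)$ and $v_t\sim N(0,\Sigma_v)$ are independent. The target is the origin, where $f$ has Jacobians $(A_f,B_f)$. We know a rough linear model $(A_0,B_0)$ and a gain $K_0$ for which $F_0=A_0-B_0K_0$ is Schur. The *logging policy* is

$$u_t=-K_0y_t+e_t, \tag{1}$$

with independent dither $e_t\sim N(0,\Sigma_e)$. All three covariances are known and positive definite. They need not be small.

**Assumption 1 (Plant class).** The pair $(A_0,B_0)$ is controllable. In coordinates $x=[s;w;z]$, we have $A_0=\mathrm{diag}(A_s,A_w,A_z)$, where $\|A_s\|,\|A_w^{-1}\|\le\lambda$ for some $\lambda\in(0,1)$ and every eigenvalue of $A_z$ equals $1$. The stable block has dimension $n_-\ge1$, the unstable block has dimension $n_+\ge0$, and $z$ may be absent. Write $q=[s;w]$ and $p=[q;u]\in\mathbb R^d$, so that $d=n_-+n_++m$. For a known integer $k\ge2$ and known $\kappa,L>0$,

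$$f(x,u)=A_0x+B_0u+h(p),$$

where $h$ is an unknown $C^k$ function with

$$h(0)=0,\qquad \|Dh\|\le\kappa,\qquad \|D^jh\|\le L\quad(2\le j\le k)\qquad\text{on }\mathbb R^d .$$

Finally, $\kappa\le\kappa_0$, where $\kappa_0>0$ is fixed in Appendix A and depends only on $(A_0,B_0,K_0)$.

The coordinates $z$ accommodate symmetries, such as the position and velocity of a frictionless cart. A smooth plant with this block structure agrees near its target with a member of such a class, obtained by cutting off the nonlinearity. Our theorems use the global bounds.

A deployed policy with Jacobian $-K$ at the target has closed-loop Jacobian $F=A_f-B_fK$. For a Koopman controller, $K$ is the latent gain times the encoder Jacobian. The *margin* of a Schur matrix is its real stability radius $r_{\mathbb R}$, the spectral-norm distance to the nearest real matrix that is not Schur. We consider gains with $\|K\|\le\bar K$, where the constant $\bar K$ is large enough to include the gain of Lemma 10.

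**Definition 2 (Certifier).** A certifier maps data to a set of accepted gains. It *resolves margin $\gamma$* if, for every plant in the class, both of the following hold with probability at least $0.9$:

- It accepts no gain for which $F$ is not Schur.
- It accepts every gain for which $F$ is Schur and $r_{\mathbb R}(F)\ge\gamma$.

We compare three ways to spend $T$ steps.

- **Isolated transitions.** Independent runs of (1) have prescribed lengths summing to $T$. Only the last triple $(y_t,u_t,y_{t+1})$ of each run is kept. Runs of length one are allowed.
- **Log.** All inputs and measurements of one run of (1) are kept.
- **Designed experiment.** Inputs may depend arbitrarily on the measurements so far and on internal randomness. A step may instead restart the plant from a fresh draw of $x_0$. Everything is kept.

Let $T_{\rm iso}(\gamma)$, $T_{\log}(\gamma)$ and $T_{\rm des}(\gamma)$ be the least $T$ at which some certifier resolves margin $\gamma$. Constants $c,C>0$ may depend on the fixed quantities above, but not on $h$, $T$ or $\gamma$.

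## 4 How Much Data Does a Certificate Need?

Set $d_\star=\max\{n_+,\ 2+d/k-2k\}$.

**Theorem 3 (Sample complexity of certification).** Under Assumption 1, for all sufficiently small $\gamma$,

$$c\,\gamma^{-\frac{2k+d}{k-1}}\ \le\ T_{\log}(\gamma)\ \le\ \gamma^{-\frac{2k+d}{k-1}}\log^C(1/\gamma),$$

$$c\,\gamma^{-\frac{2k+n_+}{k-1}}\ \le\ T_{\rm des}(\gamma)\ \le\ \gamma^{-\frac{2k+d_\star}{k-1}}\log^C(1/\gamma).$$

The last two exponents agree whenever $d\le k(n_++2k-2)$.

The dimension condition holds for every given $d$ once $k$ is large enough. Already at $k=2$, it holds for the mode counts of the upright frictionless cart-pole, double cart-pole and two-torque double pendulum. These have $(d,n_+)=(3,1)$, $(5,2)$ and $(6,2)$. The corresponding classes have exponents $7,9,10$ for logs and $5,6,6$ for designed experiments.

**Theorem 4 (Two exponential barriers).** Under Assumption 1, for all sufficiently small $\gamma$:

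(a) $T_{\rm iso}(\gamma)\ge\exp(c\gamma^{-2/(k-1)})$.

(b) If independent $N(0,\Sigma_d)$ disturbances with fixed $\Sigma_d\succ0$ are added to the plant update, then $T_{\rm des}(\gamma)\ge\exp(c\gamma^{-2/(k-1)})$, where $c$ also depends on $\Sigma_d$.

Part (a) uses the same plants, sensor and policy as the log. The exponential gap comes only from discarding the rest of each trajectory. Part (b) shows that the polynomial rates do not survive a fixed level of Gaussian process noise. Proofs are in Appendices A and B.

## 5 Shadow Regression

The estimator uses the inputs to decide which samples lie near a given point. It then averages the measurements of those samples.

> **Algorithm 1: Shadow regression**
>
> 1. Correct the measurements by (2). Split the log into a fixed number of equal segments.
> 2. On the first segment, choose a coarse model whose shadow (3) best fits the corrected measurements.
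> 3. On each later segment, compute the shadow of the current model, group times by their shadow, and refit by (4) at a finer scale.
> 4. For a designed experiment, add a segment that repeatedly steers the shadow to points near the target, and refit there.
> 5. Return $(\hat A_f,\hat B_f)$ and apply Corollary 6.

### 5.1 Reconstructing the State and Fitting the Dynamics

**Removing feedback correlation.** Sensor noise enters the plant through (1). The recorded dither lets us cancel this dependence. Define

$$\tilde y_t=y_t+\Sigma_vK_0^\top\Sigma_e^{-1}e_t=x_t+\zeta_t,\qquad \nu_t=e_t-K_0v_t. \tag{2}$$

The jointly Gaussian vectors $\zeta_t$ and $\nu_t$ have cross-covariance $-\Sigma_vK_0^\top+\Sigma_vK_0^\top=0$. Since $u_t=-K_0x_t+\nu_t$, the sequence $\zeta$ is independent of the entire state-input trajectory. We call $\nu_t$ the *innovation*.

Let $\tilde q_t$ be the $q$-part of $\tilde y_t$. Put $\tilde p_t=[\tilde q_t;u_t]$ and

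$$r_t=\tilde y_{t+1}-A_0\tilde y_t-B_0u_t=h(p_t)+\zeta_{t+1}-A_0\zeta_t .$$

**Shadows.** The $q$-coordinates obey a closed equation $q_{t+1}=\bar Aq_t+\bar Bu_t+\bar h(p_t)$. Let $\mathcal L$ be the set of $\kappa$-Lipschitz maps $\mathbb R^d\to\mathbb R^{n_-+n_+}$ that vanish at zero. The *shadow* of $g\in\mathcal L$ on $[t_0,t_1]$ solves

$$\hat q_{t+1}=\bar A\hat q_t+\bar Bu_t+g(\hat p_t),\qquad \hat p_t=[\hat q_t;u_t],\qquad \hat s_{t_0}=0,\quad \hat w_{t_1}=0. \tag{3}$$

Given $g$, it depends only on the inputs.

**Grouped fit.** Fix nodes $\iota_1,\dots,\iota_N$ in the unit ball of $\mathbb R^d$ such that $V=(\iota_i^\alpha)_{i,\,|\alpha|<k}$ is square and invertible. Let $\zeta'$ have the law of $\tilde p_t-p_t$, and define the polynomials $H_\alpha(y)=\mathbb E\,(y+\mathrm i\zeta')^\alpha$. Rotation invariance of a circular complex Gaussian gives $\mathbb E\,H_\alpha(p+\zeta')=p^\alpha$.

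Given a point $a$, a scale $b$, and sets $G_i$ of times at which $p_t$ is near $a+b\iota_i$, solve

$$\sum_{|\alpha|<k}\Big(\frac1{|G_i|}\sum_{t\in G_i}H_\alpha(\tilde p_t-a)\Big)\hat h_\alpha=\frac1{|G_i|}\sum_{t\in G_i}r_t,\qquad i=1,\dots,N. \tag{4}$$

The vectors $\hat h_\alpha$ estimate the Taylor coefficients $h_\alpha=\partial^\alpha h(a)/\alpha!$.

**Theorem 5 (Estimation through a noisy sensor).** Under Assumption 1, for large $T$, each of the following holds with probability at least $1-1/T$.

(a) From a log, Algorithm 1 estimates $h$ on any fixed ball with uniform error at most $T^{-k/(2k+d)}\log^CT$. It estimates $[A_f\ B_f]$ with error at most
$$\eta_T=T^{-(k-1)/(2k+d)}\log^CT.$$

(b) With the designed segment, it estimates $[A_f\ B_f]$ with error at most
$$\eta_T=T^{-(k-1)/(2k+d_\star)}\log^CT.$$

The exponents in (a) are Stone's exponents for regression with exact regressors.

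### 5.2 A Certificate at Any Sensor Noise Level

**Corollary 6 (Margin test).** In the setting of Theorem 5, let $\Gamma=[I;-K]$ and $\hat F=\hat A_f-\hat B_fK$. Accept $K$ if $\hat F$ is Schur and $r_{\mathbb R}(\hat F)>\eta_T\|\Gamma\|$. With probability at least $1-1/T$, every accepted gain has Schur $F$, and every gain with Schur $F$ and $r_{\mathbb R}(F)>2\eta_T\|\Gamma\|$ is accepted.

This is the test of Abuduweili and Liu with a different estimator and error bound. The guarantee is simultaneous over gains. It therefore covers a TIK controller built from the same data.

## 6 Conclusion and Limitations

For the plants in Assumption 1, sensor noise places no floor on the margins that can be certified. Isolated transitions make certification exponentially expensive, while an unbroken log makes it polynomial. When $d\le k(n_++2k-2)$, the best exponent depends only on smoothness and the number of unstable modes.

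The results require known smoothness bounds, exactly recorded inputs, and Gaussian noise of known covariance. The global bound on $Dh$ excludes large maneuvers. The coarse initialization is an exhaustive search, so we make no claim about running time. We have not optimized constants or run experiments. The optimal designed exponent remains open when the dimension condition fails.

## A Proofs of the Upper Bounds

Write $\ell=\log T$ and $\tau=\lceil\ell^2\rceil$. An event holds *with high probability* (w.h.p.) if its failure probability decays faster than every power of $T$, uniformly in $h$. We may intersect polynomially many such events. Choose $\rho_0=C_0\sqrt{\log\ell}$ so that $\Pr(\|\nu_t\|>\rho_0)\le\ell^{-3}$.

We impose finitely many smallness conditions on $\kappa$. Each involves only $(A_0,B_0,K_0)$, and together they define $\kappa_0$.

Fix $\theta<1$ larger than both $\lambda$ and the spectral radius of $F_0$. Use a norm in which $F_0$ contracts by a factor below $\theta$. Since $\|h(p)\|\le\kappa\|p\|$, for small $\kappa$ the logging loop satisfies

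$$\|x_{t+j}\|\le C\theta^j\|x_t\|+C\max_{t\le i<t+j}\|\nu_i\|. \tag{5}$$

W.h.p., $x_0$ and all innovations have norm at most $\ell^{3/4}$. Hence, w.h.p.,

$$\|x_t\|,\ \|p_t\|\le\ell\qquad\text{at all times.} \tag{6}$$

### A.1 Shadows, Visits, and Grouped Fits

**Lemma 7 (Shadowing).** Problem (3) has a unique solution, and $\max_t\|\hat q_t\|\le C\max_t\|u_t\|$. Let $\Delta_j=\min\{\|(g-\bar h)(p_j)\|,\|(g-\bar h)(\hat p_j)\|\}$. Then

$$\|\hat q_t-q_t\|\le C\Big(\theta^{t-t_0}\|s_{t_0}\|+\theta^{t_1-t}\|w_{t_1}\|+\max_j\theta^{|t-j|}\Delta_j\Big).$$

*Proof.* Put $\phi_j=\bar Bu_j+g(\hat p_j)$, with blocks $\phi_j^s$ and $\phi_j^w$. Then (3) is equivalent to

$$\hat s_t=\sum_{j=t_0}^{t-1}A_s^{t-1-j}\phi_j^s,\qquad \hat w_t=-\sum_{j=t}^{t_1-1}A_w^{t-1-j}\phi_j^w .$$

Each coefficient has norm at most $\lambda^{|t-j|-1}$. Require $\kappa S\le1/2$, where $S=\sum_{i\in\mathbb Z}\lambda^{|i|-1}\theta^{-|i|}$. The right side is then a contraction in the supremum norm, which proves the first two claims.

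The true trajectory satisfies the same formulas with $\bar h$ in place of $g$ and with boundary terms added. Thus $E_t=\|\hat q_t-q_t\|$ obeys

$$E_t\le\lambda^{t-t_0}\|s_{t_0}\|+\lambda^{t_1-t}\|w_{t_1}\|+\sum_j\lambda^{|t-j|-1}(\kappa E_j+\Delta_j).$$

Fix $t'$, multiply by $\theta^{|t-t'|}$, and maximize over $t$. Since $\theta^{|t-t'|}\le\theta^{|j-t'|}\theta^{-|t-j|}$, the terms containing $E_j$ contribute at most half of the left side. Absorbing them proves the bound at $t'$. ∎

We use three terms for a given segment and radius $R$.

- A model $g$ is *$(\varepsilon,R)$-accurate* if $\|g-\bar h\|\le\varepsilon$ on the ball of radius $R$.
- A time $t$ is *trusted* if it is more than $\tau$ from both ends and $\|\hat p_j\|\le R$ for $|j-t|\le\tau$.
- A time $t$ is *calm* if it is more than $2\tau$ from both ends and $\|p_j\|\le R-1$ for $|j-t|\le2\tau$.

Under (6), $\Delta_j\le2\kappa\ell$, and $\theta^\tau\ell$ is smaller than every power of $1/T$. Suppose $g$ is $(\varepsilon,R)$-accurate with $1/T\le\varepsilon=o(1)$. Lemma 7 then gives

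$$t\text{ calm}\ \Longrightarrow\ t\text{ trusted}\ \Longrightarrow\ \|\hat p_t-p_t\|\le C_1\varepsilon. \tag{7}$$

For the first implication, apply the lemma at each time within $\tau$ of $t$ and bound $\Delta_j$ at $p_j$. For the second, bound $\Delta_j$ at $\hat p_j$.

**Lemma 8 (Visits).** Let $\Pi$ be the identity on $\mathbb R^d$ or the map $p\mapsto w$, and let $D$ be its rank. Let $\rho_0\le\rho=O(\rho_0)$, $0<b\le1$, and $a\in\mathbb R^D$ with $\|a\|\le\rho$. Consider a block of $8\tau$ logging steps that starts at $t_0$ with $\|x_{t_0}\|\le\ell$, and let $t=t_0+4\tau$.

With conditional probability at least $b^D\ell^{-O(1)}$, all innovations in the block have norm at most $C\rho$ and $\|\Pi p_t-a\|\le b$. On this event, $\|x_j\|,\|p_j\|\le C_2\rho$ throughout the block after time $t_0+\tau$. The constants $C$ and $C_2$ do not depend on $\rho$.

*Proof.* With probability at least $1/2$, the innovations before time $t-n$ have norm at most $\rho$. Then $\|x_{t-n}\|\le C\rho$ by (5).

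Condition on these innovations and put $\xi=(\nu_{t-n},\dots,\nu_t)$. Write $\Pi p_t=M\xi+\phi(\xi)$, where $M\xi$ is the linear model's response from the zero state. Controllability makes $M$ surjective. Variation of constants shows that $\phi$ is $C\kappa$-Lipschitz and that $\|\phi(0)\|\le C\rho$. For small $\kappa$ and each $\xi_0\in\ker M$, the map

$$\eta\longmapsto\eta+\phi(\xi_0+M^+\eta) \tag{8}$$

is the identity plus a $\tfrac12$-Lipschitz map. It is therefore a bi-Lipschitz bijection of $\mathbb R^D$.

If $\|\xi_0\|\le1$, the preimage of $a$ has norm at most $C\rho$. The ball of radius $2b/3$ around that preimage is mapped within $b$ of $a$. By Fubini's theorem, the successful $\xi$ of norm at most $C\rho$ have volume at least $cb^D$. Their Gaussian probability is at least $ce^{-C\rho^2}b^D=b^D\ell^{-O(1)}$.

The remaining innovations have norm at most $\rho$ with probability at least $1/2$. The bounds on $x_j$ and $p_j$ follow from (5). ∎

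We use the following *counting rule*. Suppose each of $cT/\tau$ disjoint blocks succeeds with conditional probability at least $\pi$ whenever it starts with $\|x\|\le\ell$. If $T\pi/\tau\ge\ell^2$, then w.h.p. at least $c'T\pi/\tau$ blocks succeed. To see this, declare blocks with a larger initial state successful, compare with a binomial variable, and apply Chernoff's bound. By (6), w.h.p. no such declaration is needed.

Fix $\beta\in(0,1)$ with the following property. If each row of $V$ is replaced by any average of monomial rows at points within $\beta$ of its node, then $V$ changes by at most $\sigma_{\min}(V)/4$.

**Lemma 9 (Grouped fit).** Let $b=o(1)$. Suppose the sets $G_i$ and the trajectory are independent of the variables $\zeta_t$ in the interior of the current segment. Suppose that $|G_i|\ge(\ell/b)^{2k}$, that $t$ and $t+1$ are interior for $t\in G_i$, and that $\|p_t-a-b\iota_i\|\le\beta b$ for $t\in G_i$. Then w.h.p. (4) has a unique solution, and

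$$\|\hat h_\alpha-h_\alpha\|\le Cb^{k-|\alpha|}\qquad(|\alpha|<k).$$

*Proof.* Condition on the sets and the trajectory. Let $\hat M_{i\alpha}$ and $Y_i$ be the coefficients and right sides of (4). Their means are the averages of $(p_t-a)^\alpha$ and $h(p_t)$ over $G_i$.

Each is a Gaussian polynomial of degree at most $k$ with variance at most $C/|G_i|$. Such a polynomial deviates by $x$ standard deviations with probability at most $C\exp(-cx^{2/k})$ (Janson, 1997, Chapter 6). So w.h.p. every deviation is at most $b^k$.

We have $\hat M_{i0}=1$ exactly, and $h_\alpha$ is bounded for $|\alpha|\ge1$. Taylor's theorem therefore gives

$$Y_i=\sum_{|\alpha|<k}\hat M_{i\alpha}h_\alpha+O(b^k).$$

The matrix $(b^{-|\alpha|}\hat M_{i\alpha})$ is within $\sigma_{\min}(V)/4+O(b)$ of $V$, so its inverse is bounded. This proves the claim. ∎

### A.2 Proof of Theorem 5(a)

**Initialization.** Put $\varepsilon=T^{-1/(2+d)}$. On the ball of radius $\ell$, the class $\mathcal L$ has a uniform $\varepsilon$-net $\mathcal N\subset\mathcal L$ with

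$$\log|\mathcal N|\le C(\ell/\varepsilon)^d=CT\varepsilon^2\ell^d$$

(Kolmogorov and Tikhomirov, 1959). Choose $g\in\mathcal N$ whose shadow $\hat q^g$ minimizes $\|\tilde q-\hat q^g\|_2$, where $\|\cdot\|_2$ is the Euclidean norm over the first segment.

Let $g_0$ be the net element nearest to $\bar h$. Lemma 7 and (6) give $\|\hat q^{g_0}-q\|_2^2\le C(T\varepsilon^2+\ell^2)$. By minimality,

$$\|\hat q^g-q\|_2^2\le\|\hat q^{g_0}-q\|_2^2+2\langle\tilde q-q,\ \hat q^g-\hat q^{g_0}\rangle .$$

The shadow of each fixed net element is independent of $\zeta$. By a Gaussian union bound, w.h.p. the inner product is at most $C(\log|\mathcal N|+\ell^2)^{1/2}\|\hat q^g-\hat q^{g_0}\|_2$. Hence $\|\hat q^g-q\|_2^2\le T\varepsilon^2\ell^{O(1)}$.

Subtracting the two recursions gives

$$\|(g-\bar h)(p_t)\|\le\|\hat q^g_{t+1}-q_{t+1}\|+C\|\hat q^g_t-q_t\|,$$

so $\sum_t\|(g-\bar h)(p_t)\|^2\le T\varepsilon^2\ell^{O(1)}$.

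Let $R_0\ge\rho_0$ be any fixed multiple of $\rho_0$, and put $b=\varepsilon^{1/(2+d)}$. Take a $b$-net of the ball of radius $R_0$. By Lemma 8 and the counting rule, w.h.p. at least $Tb^d\ell^{-O(1)}$ samples lie within $b$ of each net point. At one of these samples,

$$\|g-\bar h\|^2\le\varepsilon^2b^{-d}\ell^{O(1)}\le b^2.$$

Both functions are Lipschitz, so $g$ is $(CT^{-1/(2+d)^2},R_0)$-accurate.

**Refinement.** Suppose earlier segments have produced an $(\varepsilon,R)$-accurate model. Put

$$\rho=\frac{R-1}{C_2},\qquad b=\max\Big\{\frac{4C_1\varepsilon}\beta,\ b_T\Big\},\qquad b_T=T^{-1/(2k+d)}\ell^{C_3}.$$

Take a $b^k$-net of the ball of radius $\rho-1$ that contains the origin. For each net point $a$, use the next segment to form

$$G_i=\{t\text{ trusted}:\ \|\hat p_t-a-b\iota_i\|\le\beta b/2\}. \tag{9}$$

These sets depend only on inputs and earlier data, as Lemma 9 requires. By (7), their members satisfy $\|p_t-a-b\iota_i\|\le\beta b$.

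Also by (7), $G_i$ contains every calm time with $\|p_t-a-b\iota_i\|\le\beta b/4$. Lemma 8 and the counting rule give at least $Tb^d\ell^{-O(1)}$ such times. This exceeds $(\ell/b)^{2k}$ when $C_3$ is large.

Lemma 9 now estimates $h$ to within $Cb^k$, and $Dh$ to within $Cb^{k-1}$, at every net point. Take a finite $b^k$-net of $\mathcal L$ on this ball. Choose the element that minimizes the largest discrepancy from the estimated values of $\bar h$. It is $(Cb^k,\rho-1)$-accurate.

Each round thus replaces $\varepsilon$ by $C\max\{\varepsilon,b_T\}^k$. After a number of rounds that depends only on $d$, the scale is $b=b_T$. Choose $R_0/\rho_0$ large enough that $\rho\ge\rho_0+1$ in every round, and then choose $C_3$.

The last round proves both claims. We estimate $h$ by its estimated value at the nearest net point, and we read off the Jacobian at the origin. By increasing $R_0/\rho_0$, we can make the final radius any prescribed multiple of $\rho_0$. ∎

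### A.3 Proof of Theorem 5(b)

Log for the first $T/2$ steps. Part (a) gives an $(\varepsilon,R)$-accurate model $g$, where $\varepsilon=T^{-k/(2k+d)}\ell^{O(1)}$ and $R/\rho_0$ is as large a constant as we wish. For large constants $C_4$ and $C_5$, set

$$b=\max\{C_4\varepsilon,\ T^{-1/(2k+n_+)}\ell^{C_5}\}.$$

Divide the second half into blocks of length $8\tau$, and assign the targets $b\iota_i$ to them cyclically. In a block starting at $t_0$, proceed as follows.

1. Use the logging policy until $t=t_0+4\tau$.
2. Compute the shadow of $g$ on $[t_0,t]$, and call its endpoint $q^\circ$.
3. Apply inputs $u_t,\dots,u_{t+n}$ for which the model $g$, started at $q^\circ$, has state-input pair $b\iota_i$ at time $t+n$.
4. Resume logging until the block ends.

The inputs in step 3 come from (8) with $\xi_0=0$, applied to the model $g$ and the controllable pair $(\bar A,\bar B)$. For small $\kappa$, they exist and have norm at most $C(1+\|q^\circ\|)$.

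During step 3, draw an unused dither so that (2) stays defined. The second-half trajectory is a function of the first half and of the innovations. It is therefore independent of the new variables $\zeta_t$.

Bound (6) still holds. Suppose all innovations have norm at most $\ell^{3/4}$ and a block starts with $\|x\|\le C\ell^{3/4}$. By (5) and the first bound of Lemma 7, its states and inputs are $O(\ell^{3/4})$. The final logging steps restore the starting bound by (5).

Apply Lemma 8 to the map $p\mapsto w$, with target $0$, tolerance $c_0b$ and $\rho=\rho_0$. The value $w_t$ depends only on innovations before $t$, so the steering does not affect it. With conditional probability at least $b^{n_+}\ell^{-O(1)}$, the block has $\|w_t\|\le c_0b$ and innovations of norm $O(\rho_0)$. On this event, Lemma 7 gives

$$\|q^\circ-q_t\|\le C(\varepsilon+c_0b).$$

The steering inputs are then $O(\rho_0)$, and so are all states in the block after $t_0+\tau$. These constants do not depend on $R$. For large $R/\rho_0$, time $t+n$ is therefore calm, and the model error along the steering steps is at most $\varepsilon$. Propagating the error through those $n$ steps gives

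$$\|p_{t+n}-b\iota_i\|\le C(\varepsilon+c_0b)\le\beta b/4$$

when $c_0$ is small and $C_4$ is large.

Form the sets (9) with $a=0$, using the shadow of $g$ on the whole second half. The counting rule and (7) give $|G_i|\ge Tb^{n_+}\ell^{-O(1)}\ge(\ell/b)^{2k}$. Lemma 9 bounds the Jacobian error by $Cb^{k-1}$. Finally, $b\le T^{-1/(2k+d_\star)}\ell^{O(1)}$. ∎

### A.4 Proof of Corollary 6 and the Upper Bounds in Theorem 3

On the event of Theorem 5, $\|F-\hat F\|\le\eta_T\|\Gamma\|$ for every $K$. The distance to the set of non-Schur real matrices is $1$-Lipschitz. This proves both claims of the corollary. Solving $2\eta_T(1+\bar K)<\gamma$ for $T$ gives the upper bounds in Theorem 3. ∎

## B Proofs of the Lower Bounds

### B.1 A Gain on the Stability Boundary

**Lemma 10.** There are a gain $K_*$ and unit vectors $\mathbf a,\mathbf c\in\mathbb R^n$ with the following properties.

- The vector $\mathbf a$ is supported on the $s$-coordinates.
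- The vector $\mathbf c$ is supported on the $q$-coordinates, and $\mathbf c^\top B_0\ne0$.
- Let $F_*=A_0-B_0K_*$. For small $\mu>0$, the matrix $F_*+\mu\mathbf a\mathbf c^\top$ is not Schur, while $F_*-\mu\mathbf a\mathbf c^\top$ is Schur with margin at least $c\mu$.

*Proof.* By controllability, some $\mathbf b\in\operatorname{range}B_0$ has nonzero $q$-part. Heymann's lemma (1968) gives $K_1$ such that $(A_1,\mathbf b)$ is controllable, where $A_1=A_0-B_0K_1$. This condition says that a polynomial in $K_1$ is nonzero, so $K_1$ can be taken arbitrarily small.

Put $v(\sigma)=(\sigma I-A_1)^{-1}\mathbf b$. For small $K_1$, the vector $v(-1)$ exists and has nonzero $q$-part, because this is true for the block-diagonal matrix $A_0$.

Fix a unit vector $\mathbf a$ in the $s$-coordinates. By controllability, the vectors $v(\sigma)$ span $\mathbb R^n$ as $\sigma$ ranges over $(-1,1)$ outside the spectrum of $A_1$. Choose $\sigma_1,\dots,\sigma_{n-1}$ in this set so that $\mathbf a,v(\sigma_1),\dots,v(\sigma_{n-1})$ is a basis. Use feedback through $\mathbf b$ to place the poles at $-1,\sigma_1,\dots,\sigma_{n-1}$. This defines $K_*$, and the corresponding eigenvectors are the vectors $v(\cdot)$.

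The left eigenvector $l$ for $-1$ annihilates every $v(\sigma_i)$, so $l^\top\mathbf a\ne0$. Choose $\mathbf c$ in the $q$-coordinates outside two proper subspaces, so that $\mathbf c^\top v(-1)\ne0$ and $\mathbf c^\top B_0\ne0$. Under the perturbation $\mu\mathbf a\mathbf c^\top$, the simple eigenvalue $-1$ has real derivative

$$\frac{(l^\top\mathbf a)\,(\mathbf c^\top v(-1))}{l^\top v(-1)}\ne0 .$$

Choose the sign of $\mathbf a$ to make it negative. The eigenvalues are distinct, so the perturbed matrices have uniformly conditioned eigenbases. The Bauer–Fike theorem gives the margin. ∎

Below, $\mu=C\gamma$ with $C$ large enough that the margin in Lemma 10 is at least $\gamma$. Consider two plants in the class with $A_f=A_0\pm\mu\mathbf a\mathbf c^\top$ and $B_f=B_0$. A certifier must reject $K_*$ for one and accept it for the other. Their data laws must therefore have total variation distance at least $0.8$.

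### B.2 Proof of the Lower Bounds in Theorem 3

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ near zero. Define

$$h_\pm(p)=\pm\mu\,\mathbf a\,(\mathbf c^\top x)\,\chi(p/r),\qquad r=(C\mu/L)^{1/(k-1)} .$$

Here $\mathbf c^\top x$ depends only on $q$. Since $\|D^jh_\pm\|\le C\mu r^{1-j}$, both functions satisfy Assumption 1 for small $\mu$.

Fix any experiment. Let $P_0$ and $P_\pm$ be the laws under $h=0$ and $h=h_\pm$ of the measurements, the internal randomness and the initial states. The experimenter does not see the initial states. Including them can only increase the divergence.

Let $x_t$ and $x_t^\pm$ be the responses of these plants to the same initial state and inputs. Their difference $\delta_t=x_t^\pm-x_t$ starts each run at zero, lies in the stable coordinates, and satisfies

$$\|\delta_{t+1}\|\le\lambda\|\delta_t\|+\|h_\pm(p_t^\pm)\| .$$

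Since $\|h_\pm\|\le\mu r$, we have $\|\delta_t\|\le r$ for small $\mu$. Hence $\|h_\pm(p_t^\pm)\|\le\mu r\,\mathbf 1\{\|p_t\|\le2r\}$. The chain rule for relative entropy and Young's convolution inequality give

$$\mathrm{KL}(P_0\|P_\pm)=\frac12\sum_t\mathbb E_0\big[\delta_t^\top\Sigma_v^{-1}\delta_t\big]\le Cr^{2k}\sum_tP_0(\|p_t\|\le2r). \tag{10}$$

**Logs.** Under $P_0$, the state is Gaussian. Its covariance is positive definite at each time, because $[F_0\ B_0]$ has full row rank. For $t\ge n$, it dominates a fixed controllability Gramian. The input adds the independent nondegenerate vector $\nu_t$. Thus $p_t$ has a uniformly bounded density, and $P_0(\|p_t\|\le2r)\le Cr^d$.

**Designed experiments.** Under $P_0$, condition on the internal randomness and on $y_0,\dots,y_{t-1}$. This fixes the earlier inputs and the start of the current run. Condition also on the initial $s$- and $z$-coordinates of that run.

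Each state $x_j$ of the run with $j\le t$ is now an affine function of $w_t$, with linear part $A_w^{j-t}$ in the $w$-block. By Bayes' rule, $w_t$ is conditionally Gaussian, and its precision matrix has norm at most

$$\|\Sigma_0^{-1}\|+\|\Sigma_v^{-1}\|\sum_{i\ge1}\lambda^{2i}.$$

Its conditional density is therefore bounded, whatever the policy. This gives

$$P_0(\|p_t\|\le2r)\le P_0(\|w_t\|\le2r)\le Cr^{n_+}.$$

In the two cases, (10) is at most $CTr^{2k+D}$ with $D=d$ and $D=n_+$, respectively. By Pinsker's inequality and the triangle inequality, total variation distance $0.8$ requires

$$T\ge cr^{-(2k+D)}\ge c'\gamma^{-(2k+D)/(k-1)}.\qquad∎$$

### B.3 Proof of Theorem 4

For $\vartheta\in\{0,\pi\}$, set

$$h_\vartheta(p)=\frac\mu\omega\,\mathbf a\,\sin(\omega\,\mathbf c^\top x+\vartheta),\qquad\omega=(L/\mu)^{1/(k-1)} .$$

For small $\mu$, these functions satisfy Assumption 1 and give $A_f=A_0\pm\mu\mathbf a\mathbf c^\top$.

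We use one fact. A real Gaussian with variance $\sigma^2\ge1$, reduced modulo $2\pi$, is within $2e^{-\sigma^2/2}$ of uniform in total variation. Indeed, its $j$th Fourier coefficient has modulus $e^{-j^2\sigma^2/2}$.

In both parts we bound the distance between the two data laws by $CTe^{-c\omega^2}$. Since $\omega^2\ge c\gamma^{-2/(k-1)}$, this proves the theorem.

**(a)** Consider one run whose retained transition starts at time $t$. Let $\xi_j$ be the state of the linear logging loop with the same initial state, sensor noise and dither. Put $\psi_j=\omega\mathbf c^\top\xi_j+\vartheta\bmod2\pi$. The difference $\delta_j=x_j-\xi_j$ satisfies

$$\delta_0=0,\qquad\delta_{j+1}=F_0\delta_j+\frac\mu\omega\,\mathbf a\sin(\psi_j+\omega\mathbf c^\top\delta_j).$$

The retained triple equals $Y+(\delta_t,-K_0\delta_t,\delta_{t+1})$, where $Y$ is the triple of the linear loop. It is thus a function of $(Y,\psi_0,\dots,\psi_t)$, and this function does not depend on $\vartheta$.

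Let $X=(\mathbf c^\top\xi_j)_{j\le t}$. Because $\Sigma_0\succ0$ and $\mathbf c^\top B_0\ne0$, each entry of $X$ has variance at least $c$ given the earlier entries.

The vector $Y$ is a linear function of $\xi_t$ plus an invertible linear image of $(v_t,e_t,v_{t+1})$. The latter term is independent of $X$. Since $\operatorname{Cov}(Y)$ is bounded uniformly in $t$, this term carries a fixed fraction $c'$ of the variance of every linear functional of $Y$. All squared correlations between linear functionals of $X$ and $Y$ are therefore at most $1-c'$, which gives

$$\operatorname{Cov}(X\mid Y)\succeq c'\operatorname{Cov}(X).$$

Schur complements are monotone. Hence each entry of $X$ has variance at least $cc'$ given $Y$ and the earlier entries. Apply the Gaussian fact to the entries in turn. The law of $(Y,\psi_0,\dots,\psi_t)$ is within $2(t+1)e^{-c\omega^2}$ of the law in which the phases are independent, uniform, and independent of $Y$. That law does not depend on $\vartheta$. Summing over the runs proves the bound.

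**(b)** With disturbance $d_t$, the plant is

$$x_{t+1}=(A_0x_t+d_t)+B_0u_t+\frac\mu\omega\,\mathbf a\sin\psi_t,\qquad\psi_t=\omega\mathbf c^\top x_t+\vartheta\bmod2\pi .$$

Let $Q_j$ be the data law when the phases at times before $j$ are replaced by independent uniform phases. The systems defining $Q_j$ and $Q_{j+1}$ agree until $x_j$ is drawn. Given their common history, $x_j$ is Gaussian with covariance $\Sigma_d$, or $\Sigma_0$ at the start of a run.

In both systems, all further data are the same function of that history, of fresh randomness, and of the triple

$$(y_j,\ A_0x_j+d_j,\ \psi_j).$$

Given the history and the first two entries of the triple, $x_j$ is Gaussian with precision at most

$$\Sigma_0^{-1}+\Sigma_d^{-1}+\Sigma_v^{-1}+A_0^\top\Sigma_d^{-1}A_0 .$$

So the true phase $\psi_j$ is conditionally within $2e^{-c\omega^2}$ of uniform. The same bound holds for the distance between $Q_j$ and $Q_{j+1}$. The law $Q_0$ is the true data law, and $Q_T$ does not depend on $\vartheta$. Summing over $j$ and over the two values of $\vartheta$ completes the proof. ∎
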